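# Federated Learning With Rescaled Neuron Pruning: An Error Floor That Decays With Width Under a Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated learning (FL) with model pruning, each worker trains a sub-model that fits its resources. The convergence bound of FedMP has an error floor of order $L^2\delta^2\bar\alpha$, where $L$ is the smoothness constant, $\delta$ bounds the weights and $\bar\alpha$ is the mean pruning ratio. This article shows that, when whole neurons are pruned, the floor can instead decay with the number of neurons kept. We add two hypotheses to those of FedMP: a removed neuron receives no gradient, and the Hessian is $\rho$-Lipschitz. The server samples neurons and rescales them so that second moments are preserved. If worker $n$ has pruning ratio $\alpha_n$ and keeps $s_n\ge2$ neurons per layer, the floor on the squared gradient norm becomes $O(\rho^2\delta^4\beta^2)$, where $\beta$ is the mean of $(\alpha_n^2/s_n)^{1/3}$. For fixed $\rho$ and $\delta$ it tends to zero as the sub-models widen, whatever the pruning ratios. We prove that this order is optimal among algorithms that evaluate only sub-models and do not increase the loss, provided that $L\ge\rho\delta$ and the gradient bound is at least $\rho\delta^2$. Without the Hessian hypothesis, such algorithms gain nothing from width in the worst case.**

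***Index Terms*—Federated learning, structured pruning, error floor, Lindeberg replacement, lower bound.**

## I. Introduction

Federated learning (FL) trains one model on data held by many workers, and these workers are often too small to train the whole model. FedMP, proposed by Jiang et al. [1], lets a parameter server (PS) remove a different fraction of the neurons for each worker and restore them at aggregation. Its main theorem states that, after $K$ rounds of $\tau$ local steps with learning rate $\gamma$ on $N$ workers,

$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(\mathbf x^k)\|^2\le\frac{4\Delta}{K\gamma\tau}+\frac{6L^2}{KN}\sum_{k,n}\mathbb E\|\mathbf x^k-\hat{\mathbf x}^k_n\|^2+\frac{6L\gamma\sigma^2}{N}+2\tau^2\gamma^2L^2G^2. \tag{1}$$

Here $\Delta$ is the initial gap and $\hat{\mathbf x}_n^k$ is the pruned model. The constants $\sigma^2$ and $G^2$ bound the variance and second moment of the stochastic gradients.

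The second term of (1) is an *error floor*, since neither more rounds nor a smaller learning rate removes it. For weights of norm at most $\delta$, it is bounded in [1] by $6L^2\delta^2\bar\alpha$. Later analyses for general smooth losses keep a term of this kind [2]–[6]. Such a term is the same whether a worker keeps five neurons out of ten or five million out of ten million.

In this article, we obtain a floor that distinguishes these cases. Two difficulties have to be overcome. First, a heavily pruned model can be far from the global model, so a Taylor expansion between the two gives nothing. We therefore replace one small group of neurons at a time. Second, this replacement controls only loss values. Passing to gradients requires separate treatment of the directions that are concentrated on rarely sampled neurons.

All results assume that a removed neuron receives no gradient. Our contributions are as follows.

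- We show that (1), as stated, fails without some structural hypothesis of this kind. Even with it, the floor of FedMP does not decay with width.
- We change the pruning and recovery steps, keeping the sub-model sizes and the workers' computation. Under the assumptions of [1] and a $\rho$-Lipschitz Hessian, the floor becomes $O(\rho^2\delta^4\beta^2)$, where
$$\beta=\frac1N\sum_{n=1}^N\Big(\frac{\alpha_n^2}{s_n}\Big)^{1/3}. \tag{2}$$
Without the Hessian hypothesis, the same algorithm has floor $O(L^2\delta^2\beta_0^2)$, where $\beta_0=\frac1N\sum_n\sqrt{\alpha_n}\le\sqrt{\bar\alpha}$.
- We prove matching lower bounds, for every profile of widths, against all algorithms that evaluate only sub-models and do not increase the loss. The first requires $L\ge\rho\delta$ and $G\ge\rho\delta^2$, and the second requires $G\ge L\delta$.

Section II gives the setting and two motivating examples. Section III presents the algorithm and its convergence bound, and Section IV proves optimality. Section V discusses the hypotheses, Section VI reviews related work, and Section VII concludes. The proofs are in the appendices.

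## II. Background and Motivation

### A. Federated Learning With Structured Pruning

The goal is to minimize $F=\frac1N\sum_{n=1}^NF_n$ over $\mathbb R^d$, where $F_n$ is the loss of worker $n$. The model has any number of hidden layers, each with $m$ neurons. The coordinates of neuron $j$ are its incoming weights, its bias and its outgoing weights.

For $\mathbf y\in\mathbb R^d$, let $\mathbf y_j$ agree with $\mathbf y$ on these coordinates and vanish elsewhere, and write $\nabla_jf=(\nabla f)_j$. We use only two facts about the architecture:

- Distinct neurons in layers of the same parity have disjoint coordinates.
- Each first-layer neuron has a *private* coordinate, such as an input weight, that belongs to no other neuron.

A *sub-model of width $s$* is a vector with $\mathbf y_j=0$ for all but at most $s$ neurons of each layer. Its pruning ratio is $\alpha=1-s/m$. FedMP keeps the neurons of largest $\ell_1$-norm and does not rescale them. Its aggregation rule, R2SP, adds the removed weights back to each trained sub-model and averages the results.

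### B. Limits of Pruning Without Rescaling

*Example 1.* Take one worker, exact gradients and two neurons with private coordinates $u_1,u_2$. Let
$$F=\log\cosh(u_1-1)+\log\cosh(u_2-1).$$
Start at $u=(1,0)$ with all other weights zero, and keep one neuron. FedMP keeps the first and never moves. The pruning error is zero, so the right side of (1) tends to zero for $\gamma=K^{-1/2}$. The left side equals $\tanh^2(1)$.

Thus (1) needs a further hypothesis. In Example 1 the removed neuron has a nonzero gradient. This cannot happen in a fully connected network whose activation vanishes at zero: zero outgoing weights annihilate the gradient of the incoming weights and the bias, and a zero activation annihilates the gradient of the outgoing weights. This invariance is well known [7], and we adopt it as an assumption. It does not by itself make width useful.

*Example 2.* Let $\omega$ be smooth, constant on $[0,3/4]$ and on $[5/4,\infty)$, with $\omega'(1)=1$. Put $F_n(\mathbf x)=c\rho\delta^3\omega(\|\mathbf x\|/\delta)$, where $c>0$ is small enough that the Hessian is $\rho$-Lipschitz. The gradient is a multiple of $\mathbf x$, so removed neurons receive none.

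Let $\mathbf x^0$ equal $\delta/\sqrt m$ on the $m$ private coordinates and zero elsewhere, and let every $\alpha_n\ge1/2$. Whichever neurons are kept, the pruned model has norm at most $\delta/\sqrt2$, and its gradient is zero. Hence magnitude, random and rolling selection all stay at $\mathbf x^0$, where $\|\nabla F\|^2=c^2\rho^2\delta^4$ for every $m$. Multiplying the kept weights by $1/(1-\alpha_n)$, which preserves their mean, also fails, because the norm becomes at least $\sqrt2\delta$.

Example 2 suggests preserving the *second* moment of each neuron.

## III. Proposed Framework

### A. Overview

Round $k$ has three phases.

① *Rescaled pruning.* The PS chooses a width $s_n^k\in\{2,\dots,m\}$ for each worker. The choice may depend on earlier rounds in any way, for example through the bandit rule of [1]. The PS draws a diagonal matrix $\mathbf S_n^k$ and sends the sub-model $\mathbf S_n^k\mathbf x^k$.

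② *Local training.* The worker runs $\tau$ steps of stochastic gradient descent (SGD) on the coordinates it received.

③ *Aggregation.* The PS rescales the local changes and adds their average to the global model.

Given the past, all draws and data samples are independent across workers.

### B. Rescaled Pruning Phase

Fix $s<m$ and an integer $1\le h\le\min\{s/2,\,m-s\}$. The default value is $h=\min\{\lfloor s/2\rfloor,m-s\}$. A *stage* takes a vector $\mathbf y$ and treats each layer of one parity as follows.

1. Rank the neurons by decreasing $\|\mathbf y_j\|$, and give the first $s-h$ the factor $\xi_j=1$.
2. Deal the remaining neurons cyclically, in rank order, into $h$ groups.
3. From each group $\Gamma$, independently, draw one neuron with probabilities
$$p_j=\frac{\|\mathbf y_j\|^2}{2\|\mathbf y_\Gamma\|^2}+\frac1{2|\Gamma|},\qquad \mathbf y_\Gamma=\sum_{i\in\Gamma}\mathbf y_i. \tag{3}$$
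Draw uniformly if $\mathbf y_\Gamma=0$. The drawn neuron gets $\xi_j=p_j^{-1/2}$, and the others in the group get $\xi_j=0$.

The matrix of the stage multiplies the coordinates of neuron $j$ by $\xi_j$ and leaves all other coordinates unchanged.

Given $\mathbf x$, the PS draws $\mathbf S_1$ for the odd layers from $\mathbf x$. It then draws $\mathbf S_2$ for the even layers from $\mathbf S_1\mathbf x$, and sets $\mathbf S=\mathbf S_2\mathbf S_1$. Exactly $s$ neurons are kept in each layer. Define

$$Q=\sum_{\text{layers}}\ \sum_{j:\ \text{rank}(j)>s-2h}\|\mathbf x_j\|^2,\qquad \kappa=4\Big(1+\Big\lceil\frac{m-s}{h}\Big\rceil\Big)^2, \tag{4}$$

where the ranks are those of $\mathbf x$. Up to a factor of two, $Q$ is the squared error of keeping the $s-2h$ largest neurons of each layer. If $s=m$, we set $\mathbf S=\mathbf I$, $Q=0$ and $\kappa=h=1$.

### C. Model Aggregation Phase

The matrix used for pruning is used again for recovery. If it were a 0/1 mask, line 5 below would be exactly R2SP.

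**Algorithm 1: FL With Rescaled Pruning.**

1. **For** $k=0,\dots,K-1$:
2. &emsp;For each $n$, draw $\mathbf S_n^k$ and send $\mathbf z_n(0)=\mathbf S_n^k\mathbf x^k$.
3. &emsp;Worker $n$ sets $\mathbf z_n(t+1)=\mathbf z_n(t)-\gamma\mathbf g_n(t)$ for $0\le t<\tau$, where $\mathbf g_n(t)$ is a stochastic gradient at $\mathbf z_n(t)$ restricted to the kept coordinates.
4. &emsp;Worker $n$ uploads $\mathbf z_n(\tau)$.
5. &emsp;Set $\mathbf x^{k+1}=\mathbf x^k+\frac1N\sum_n\mathbf S_n^k\big(\mathbf z_n(\tau)-\mathbf z_n(0)\big)$.

### D. Convergence Analysis

The first assumption is taken from [1]. The bound on the weights is not needed until Corollary 1.

**Assumption 1.**

1. Each $F_n$ has an $L$-Lipschitz gradient, and $\Delta=F(\mathbf x^0)-\inf F<\infty$.
2. Stochastic gradients are unbiased, with variance at most $\sigma^2$ and second moment at most $G^2$.

**Assumption 2.**

1. *Inactive neurons:* $\nabla_jF_n(\mathbf y)=0$ whenever $\mathbf y_j=0$.
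2. *Lipschitz Hessian:* each $\nabla^2F_n$ is $\rho$-Lipschitz in operator norm.

We write $\rho=\infty$ when Assumption 2(2) is not imposed. Terms containing $\rho$ are then omitted from minima. In the two lemmas, $f$ is any one of the $F_n$.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $\mathbf S$ be the matrix of one stage applied to $\mathbf y$. Let $q$ be the sum of $\|\mathbf y_j\|^2$ over the neurons of rank greater than $s-2h$ in the layers of that stage. Then*

$$\big\|\mathbb E[\mathbf S\nabla f(\mathbf S\mathbf y)]-\nabla f(\mathbf y)\big\|\le\min\{2L\sqrt q,\ 7\rho q\,h^{-1/3}\}.$$

The proof is in Appendix A. For a random vector we write $\operatorname{Var}\mathbf U=\mathbb E\|\mathbf U-\mathbb E\mathbf U\|^2$.

**Lemma 2.** *Under Assumptions 1 and 2, the matrix $\mathbf S=\mathbf S_2\mathbf S_1$ drawn from $\mathbf x$ satisfies $\mathbb E\mathbf S^2=\mathbf I$, $\|\mathbf S\|^2\le\kappa$ and $\|\mathbf S\mathbf x\|\le2\|\mathbf x\|$. Moreover,*

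$$\big\|\mathbb E[\mathbf S\nabla f(\mathbf S\mathbf x)]-\nabla f(\mathbf x)\big\|\le b:=\min\{5L\sqrt Q,\ 21\rho Q\,h^{-1/3}\}, \tag{5}$$

*and $\operatorname{Var}[\mathbf S\nabla f(\mathbf S\mathbf x)]\le25\kappa L^2Q$.*

The proof is in Appendix B. Let $Q_n^k$, $\kappa_n^k$ and $b_n^k$ be the values of (4) and (5) for worker $n$ at $\mathbf x^k$.

**Theorem 1.** *Under Assumptions 1 and 2, if $\gamma\tau L\le1$, then Algorithm 1 satisfies*

$$\begin{aligned}\frac1K\sum_{k<K}\mathbb E\|\nabla F(\mathbf x^k)\|^2\le{}&\frac{2\Delta}{K\gamma\tau}+\frac2K\sum_{k<K}\mathbb E\Big[\Big(\frac1N\sum_nb_n^k\Big)^2\Big]+\frac{\tau^2\gamma^2L^2G^2}2\\&+\frac{3L\gamma}{KN^2}\sum_{k,n}\mathbb E\Big[\kappa_n^k\Big(\sigma^2+25\tau L^2Q_n^k+\frac{\tau^3\gamma^2L^2G^2}4\Big)\Big].\end{aligned}$$

The proof is in Appendix C. The floor is now the second term. It is at most $50L^2$ times the mean of $\mathbb EQ_n^k$, and for finite $\rho$ it carries the factor $h^{-2/3}$. The remaining dependence on the pruning error is a variance term, which decreases with $\gamma/N$.

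**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose that the widths $s_n$ are fixed, $h$ has its default value, and $\|\mathbf x^k\|\le\delta$ almost surely for all $k$. Put*

$$B=\min\{13L\delta\beta_0,\ 182\rho\delta^2\beta\},\qquad\bar\kappa=\frac1N\sum_n\frac{36}{(1-\alpha_n)^2}. \tag{6}$$

*If $K\ge N$ and $\gamma\tau L=\sqrt{N/K}$, then*

$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(\mathbf x^k)\|^2\le2B^2+\frac{2L\Delta+3\bar\kappa(\sigma^2/\tau+50L^2\delta^2+G^2)}{\sqrt{NK}}+\frac{NG^2}{2K}.$$

The proof is also in Appendix C. If every worker keeps at least $s$ neurons per layer, the floor is $O(\rho^2\delta^4s^{-2/3})$ for every $m$. Pruning ratios close to one slow convergence through $\bar\kappa$, but they do not raise this floor. By Example 2, pruning without rescaling has floor $\Omega(\rho^2\delta^4)$ under the same hypotheses.

## IV. Optimality of the Error Floor

### A. Problem Formulation

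A *sub-model algorithm* learns about $F_n$ only through values and derivatives at sub-models of width $s_n$. It may be randomized and adaptive, choose the weights of its queries freely, use any finite number of rounds, and output a dense model.

A small gradient alone is too weak a goal under Assumption 2(1). One could discard $\mathbf x^0$ and train a single fixed sub-model of width $\min_ns_n$. The full gradient would tend to zero, but the loss could end above $F(\mathbf x^0)$. We therefore ask for a point with a small gradient *and* $F(\mathbf x)\le F(\mathbf x^0)$.

We also express bounded weights as a property of the problem:

$$F(\mathbf x)\le F(\mathbf x^0)\ \Longrightarrow\ \|\mathbf x\|\le\delta. \tag{7}$$

### B. A Variant That Does Not Increase the Loss

Fix $\varepsilon>0$ and use the default $h$. At the current point $\mathbf x$, run $M$ independent rounds with $\tau=1$ without moving $\mathbf x$. Let $\mathbf g$ be the average of the $NM$ vectors $\mathbf S_n\mathbf g_n(0)$. If $\|\mathbf g\|\le4(B+\varepsilon)$, return $\mathbf x$. Otherwise move to $\mathbf x-\mathbf g/L$ and repeat.

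**Theorem 2.** *Let Assumptions 1 and 2 and condition (7) hold, and let $\zeta\in(0,1)$. Put*

$$T=\Big\lfloor\frac{L\Delta}{4(B+\varepsilon)^2}\Big\rfloor+1,\qquad M=\Big\lceil\frac{3\bar\kappa(\sigma^2+50L^2\delta^2)\,T}{N\varepsilon^2\zeta}\Big\rceil.$$

*With probability at least $1-\zeta$, the variant stops within $TM$ rounds at a point with $F(\mathbf x)\le F(\mathbf x^0)$ and $\|\nabla F(\mathbf x)\|\le5(B+\varepsilon)$.*

The proof is in Appendix D.

### C. Lower Bound

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix the architecture, $\delta>0$, and widths $s_n$ that are not all equal to $m$. In each case below there are a starting point and two problems with exact gradients that satisfy Assumptions 1 and 2 and condition (7). On one of the two, any given sub-model algorithm returns, with probability at least $1/2$, a point $\mathbf x$ with the stated property.*

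*(a) If $0<\rho<\infty$, $L\ge\rho\delta$ and $G\ge\rho\delta^2$, then*
$$\|\nabla F(\mathbf x)\|\ge c\rho\delta^2\beta\quad\text{or}\quad F(\mathbf x)\ge F(\mathbf x^0)+c\rho\delta^3\beta^{3/2}.$$

*(b) If $\rho=\infty$ and $G\ge L\delta$, then*
$$\|\nabla F(\mathbf x)\|\ge cL\delta\beta_0\quad\text{or}\quad F(\mathbf x)\ge F(\mathbf x^0)+cL\delta^2\beta_0^2.$$

The proof is in Appendix E. For widths $s_n\ge2$, Theorems 2 and 3 determine the smallest gradient norm that can be guaranteed without increasing the loss. It is $\Theta(\rho\delta^2\beta)$ in case (a) and $\Theta(L\delta\beta_0)$ in case (b). Hence the exponent $1/3$ in (2) is exact, and a Lipschitz gradient alone gives no decay with width.

## V. Discussion

Consider a fully connected network with fixed depth, fixed input and output dimensions, bounded data and a three times continuously differentiable loss. Let the activation vanish at zero and have three bounded derivatives, as tanh and GELU do. Then Assumption 2(1) holds.

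On a ball of fixed radius, the first three derivatives of such a loss are bounded independently of $m$. This follows layer by layer from $\|\mathbf W\mathbf a\|\le\|\mathbf W\|_F\|\mathbf a\|$ and $\|\mathbf a\odot\mathbf a'\|\le\|\mathbf a\|\|\mathbf a'\|$. Multiplying by a radial cutoff equal to one on the ball of radius $3\delta$ makes these bounds global and preserves Assumption 2(1). Since $\|\mathbf S\mathbf x\|\le2\|\mathbf x\|$, the bias bound (5) holds for the network itself whenever $\|\mathbf x\|\le\delta$, with $\rho$ independent of $m$.

The results have the following limits.

- The decay is for fixed $\rho$ and $\delta$. It can be lost if the weight norm grows with the width.
- The vanishing terms of Theorem 1 can exceed those of (1), because of $\kappa$ and the sampling variance.
- The constants are large and have not been optimized, and we report no experiments.
- Nonsmooth activations, normalization layers and the peer-to-peer variant of [1] are not covered.
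- The hard problems of Theorem 3 satisfy our assumptions, but we do not claim that they are losses of standard networks.

## VI. Related Work

### A. Sub-Model Training for General Losses

Zhou et al. [2] allow arbitrary masks that cover every parameter, and obtain a floor proportional to the relative pruning error times the squared norm of the iterates. FIARSE [3] has a floor of similar form. Deng et al. [4] prove convergence for a masked objective, and their transfer to $F$ costs a term that grows with the number of masked coordinates. Recent methods choose masks by curvature [5] or Fisher information [6], and their bounds keep a masking-error term. Shulgin and Richtárik [8] exhibit a residual error already for quadratics.

These works do not require Assumption 2, and several of them avoid bounded gradients. To our knowledge, no earlier bound for a general class of nonconvex losses decays with the retained width at a fixed ratio and comes with a matching lower bound. The descent argument in Appendix C is the standard one for local and biased SGD [9], [10].

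### B. Random Pruning of Wide Networks

The benefit of width is known for particular models. Shevchenko and Mondelli [11] show that, for mean-field SGD solutions, the change in loss under dropout depends only on the number of remaining neurons. Liao and Kyrillidis [12] analyze masked training of shallow networks in the lazy regime. Maass and Chizat [13] show that dropout approaches unbiased gradient masking in large residual networks, from a random initialization and over a fixed horizon. Lemma 2, in comparison, holds at every parameter vector and for every loss satisfying our assumptions.

Several of our tools are borrowed. Sampling by norm and scaling both factors by $p^{-1/2}$ comes from randomized matrix multiplication [14]. Importance sampling of sub-models is used in FL by [15], [16]. Lindeberg's replacement method [17] was applied to pruning by El Cheairi et al. [18], who use mean-preserving perturbations to bound the loss after compression. We match second moments and bound the gradient. The passage from values to gradients adapts the classical Landau–Kolmogorov interpolation argument, and the lower bound uses the usual pair of indistinguishable instances.

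## VII. Conclusion

When removed neurons receive no gradient and the Hessian is Lipschitz, rescaled pruning replaces the floor $L^2\delta^2\bar\alpha$ of FedMP by $O(\rho^2\delta^4\beta^2)$, which decays with the retained widths. In the parameter range of Theorem 3, no sub-model algorithm improves this order without increasing the loss. It remains open how the exponent changes under higher-order smoothness, and what the optimal floor is when $L$ is much smaller than $\rho\delta$.

## Appendix A: Proof of Lemma 1

Sums over $j$ run over the grouped neurons. Let $\hat{\mathbf y}$ be $\mathbf y$ with these neurons set to zero.

*Step 1: basic facts.* The squared norm of a grouped neuron is at most the mean over the $h$ consecutive ranks ending at its own. Within one group these windows are disjoint and contain only ranks greater than $s-2h$. Hence $\|\mathbf y_\Gamma\|^2\le q/h$, and (3) gives

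$$\|\mathbf y_j\|^2/p_j\le2\|\mathbf y_\Gamma\|^2\le2q/h\qquad(j\in\Gamma). \tag{8}$$

Since $\mathbb E\xi_j^2=1$, we have $\mathbb E\mathbf S^2=\mathbf I$. Together with the first inequality of (8), this gives

$$\mathbb E\|\mathbf S\mathbf y-\hat{\mathbf y}\|^2=\|\mathbf y-\hat{\mathbf y}\|^2\le q,\qquad\|\mathbf S\mathbf y-\hat{\mathbf y}\|^2\le2\|\mathbf y-\hat{\mathbf y}\|^2\ \text{ always}. \tag{9}$$

For any random vector $\mathbf e$, the Cauchy–Schwarz inequality applied to $\mathbb E\langle\mathbf e,\mathbf S\mathbf w\rangle$ with $\|\mathbf w\|=1$ gives

$$\|\mathbb E[\mathbf S\mathbf e]\|\le(\mathbb E\|\mathbf e\|^2)^{1/2}. \tag{10}$$

Keep the law of $\mathbf S$ fixed and put $\phi(\mathbf v)=\mathbb Ef(\mathbf S\mathbf v)-f(\mathbf v)$. We must bound $\|\nabla\phi(\mathbf y)\|$. Assumption 2(1) gives $\mathbf S\nabla f(\hat{\mathbf y})=\nabla f(\hat{\mathbf y})$, so

$$\nabla\phi(\mathbf y)=\mathbb E\big[\mathbf S\big(\nabla f(\mathbf S\mathbf y)-\nabla f(\hat{\mathbf y})\big)\big]+\nabla f(\hat{\mathbf y})-\nabla f(\mathbf y).$$

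By (9) and (10), its norm is at most $2L\sqrt q$. From now on let $\rho<\infty$ and $q>0$.

*Step 2: values.* Define the seminorm $[\mathbf v]=(\sum_jp_j^{-1/2}\|\mathbf v_j\|^3)^{1/3}$. We claim that

$$|\phi(\mathbf v)|\le\frac\rho3[\mathbf v]^3\qquad\text{for all }\mathbf v. \tag{11}$$

Let $\mathbf u$ vanish on a group $\Gamma$, and put $\mathbf H=\nabla^2f(\mathbf u)$. For $i\in\Gamma$ we have $\nabla_if(\mathbf u)=0$. For $j\in\Gamma\setminus\{i\}$, $\nabla_if$ vanishes on the whole line $\mathbf u+\mathbb R\mathbf v_j$, so $\mathbf v_i^\top\mathbf H\mathbf v_j=0$.

Put $Z=f(\mathbf u)+\frac12\sum_{j\in\Gamma}\mathbf v_j^\top\mathbf H\mathbf v_j$. Taylor's formula gives

$$|f(\mathbf u+\mathbf v_\Gamma)-Z|\le\frac\rho6\|\mathbf v_\Gamma\|^3,\qquad|\mathbb Ef(\mathbf u+\mathbf S\mathbf v_\Gamma)-Z|\le\frac\rho6\mathbb E\|\mathbf S\mathbf v_\Gamma\|^3.$$

By Jensen's inequality, $\|\mathbf v_\Gamma\|^3\le\mathbb E\|\mathbf S\mathbf v_\Gamma\|^3=\sum_{j\in\Gamma}p_j^{-1/2}\|\mathbf v_j\|^3$. Now replace $\mathbf v_\Gamma$ by $\mathbf S\mathbf v_\Gamma$ one group at a time, conditioning on the other, independent, draws. Summing the errors proves (11).

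*Step 3: spread directions.* Fix a unit vector $\mathbf w$, and let $J$ be the set of grouped neurons with $\|\mathbf w_j\|^2>p_j$. Write $\mathbf w=\mathbf w'+\mathbf w''$, where $\mathbf w''=\sum_{j\in J}\mathbf w_j$. Then $[\mathbf w']^3\le\sum_j\|\mathbf w'_j\|^2\le1$.

The quantity $\|\mathbf S\mathbf w'\|^2$ is a nonnegative constant plus independent variables in $[0,1]$, one for each group. Its mean is at most one, and therefore so is its variance. Hence $\mathbb E\|\mathbf S\mathbf w'\|^4\le2$, and $\mathbb E\|\mathbf S\mathbf w'\|^3\le\sqrt2$ by the Cauchy–Schwarz inequality.

A Lipschitz Hessian gives $|f(\mathbf a+\mathbf v)-f(\mathbf a-\mathbf v)-2\langle\nabla f(\mathbf a),\mathbf v\rangle|\le\rho\|\mathbf v\|^3/3$. Applying this to both terms of $\phi$ yields, for every $r>0$,

$$|\langle\nabla\phi(\mathbf y),\mathbf w'\rangle|\le\frac{|\phi(\mathbf y+r\mathbf w')|+|\phi(\mathbf y-r\mathbf w')|}{2r}+\frac{(1+\sqrt2)\rho r^2}6.$$

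By (8), $[\mathbf y]^3\le q\sqrt{2q/h}=:A^3$. Take $r=A/2$, so that $[\mathbf y\pm r\mathbf w']\le3A/2$. Since $A^2=2^{1/3}qh^{-1/3}$, inequality (11) gives

$$|\langle\nabla\phi(\mathbf y),\mathbf w'\rangle|\le\Big(\frac94+\frac{1+\sqrt2}{24}\Big)\rho A^2\le3\rho q\,h^{-1/3}. \tag{12}$$

*Step 4: concentrated directions.* We have $\sum_{j\in J}p_j\le1$, so (8) gives $\sum_{j\in J}\|\mathbf y_j\|^2\le2q/h$. For $\mathbf v\in\{\mathbf y,\mathbf S\mathbf y\}$ and a grouped neuron $j$, Assumption 2(1) gives

$$\nabla_jf(\mathbf v)=\int_0^1\big(\nabla^2f(\mathbf v-\theta\mathbf v_j)\mathbf v_j\big)_j\,d\theta.$$

Each point $\mathbf v-\theta\mathbf v_j$ is within $\|\mathbf v-\hat{\mathbf y}\|$ of $\hat{\mathbf y}$. Put $\mathbf a_j=(\nabla^2f(\hat{\mathbf y})\mathbf y_j)_j$. By (9),

$$\|\nabla_jf(\mathbf y)-\mathbf a_j\|\le\rho\sqrt q\,\|\mathbf y_j\|,\qquad\|\xi_j\nabla_jf(\mathbf S\mathbf y)-\xi_j^2\mathbf a_j\|\le\xi_j^2\rho\sqrt{2q}\,\|\mathbf y_j\|.$$

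Taking expectations gives $\|\nabla_j\phi(\mathbf y)\|\le(1+\sqrt2)\rho\sqrt q\,\|\mathbf y_j\|$. Therefore

$$|\langle\nabla\phi(\mathbf y),\mathbf w''\rangle|\le(1+\sqrt2)\rho\sqrt q\sqrt{2q/h}\le4\rho q\,h^{-1/3}.$$

Adding (12) completes the proof. ∎

## Appendix B: Proof of Lemma 2

The case $s=m$ is trivial. Otherwise, $\mathbb E[\mathbf S_2^2\mid\mathbf S_1]=\mathbf I$ gives $\mathbb E\mathbf S^2=\mathbf I$. A group has at most $1+\lceil(m-s)/h\rceil$ members, and $p_j\ge1/(2|\Gamma|)$, so $\|\mathbf S\|^2\le\kappa$. By (9), each stage at most doubles the squared norm.

Let $\mathbf y=\mathbf S_1\mathbf x$. Let $q_1,q_2$ be the values of $q$ in the two stages, and let $\hat{\mathbf x},\hat{\mathbf y}$ be their inputs with the grouped neurons removed.

The odd-layer part of $Q$ equals $q_1$. The value $q_2$ is at most the sum of $\|\mathbf y_j\|^2$ over the even-layer neurons counted in $Q$. These neurons have disjoint coordinates, and $\mathbf y$ agrees with $\mathbf x$ outside the grouped odd-layer neurons. Hence

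$$q_2\le(Q-q_1)+\|\mathbf y-\hat{\mathbf x}\|^2\le Q+q_1\le2Q.$$

Put $\mathbf e=\mathbb E[\mathbf S_2\nabla f(\mathbf S_2\mathbf y)\mid\mathbf S_1]-\nabla f(\mathbf y)$. The bias equals

$$\big(\mathbb E[\mathbf S_1\nabla f(\mathbf S_1\mathbf x)]-\nabla f(\mathbf x)\big)+\mathbb E[\mathbf S_1\mathbf e].$$

Apply Lemma 1 to the first term, and Lemma 1 and (10) to the second. Since $2+2\sqrt2<5$ and $7+14=21$, this proves (5).

For the variance, Assumption 2(1) gives

$$\mathbf S\nabla f(\mathbf S\mathbf x)-\nabla f(\hat{\mathbf x})=\mathbf S\big(\nabla f(\mathbf S_2\mathbf y)-\nabla f(\hat{\mathbf y})\big)+\mathbf S_1\big(\nabla f(\hat{\mathbf y})-\nabla f(\mathbf y)\big)+\mathbf S_1\big(\nabla f(\mathbf y)-\nabla f(\hat{\mathbf x})\big).$$

By (9), the norm is at most $\sqrt\kappa L(\sqrt{2q_2}+\sqrt{q_2}+\sqrt{2q_1})\le5L\sqrt{\kappa Q}$. The vector $\nabla f(\hat{\mathbf x})$ is deterministic, so the variance bound follows. ∎

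## Appendix C: Proofs of Theorem 1 and Corollary 1

*Theorem 1.* Condition on the past and on the widths of round $k$, and omit the index $k$. Every $\mathbf z_n(t)$ vanishes on the removed neurons. By Assumption 2(1), the restricted gradient $\mathbf g_n(t)$ therefore has conditional mean $\nabla F_n(\mathbf z_n(t))$. Restriction increases neither its variance nor its second moment.

Put $\eta=\gamma\tau$. The update is $\mathbf x^+=\mathbf x-\eta\bar{\mathbf U}$, where $\bar{\mathbf U}$ is the mean of the independent vectors

$$\mathbf U_n=\mathbf S_n\big(\nabla F_n(\mathbf S_n\mathbf x)+\mathbf e_n+\boldsymbol\nu_n\big),$$

$$\mathbf e_n=\frac1\tau\sum_{t<\tau}\big(\nabla F_n(\mathbf z_n(t))-\nabla F_n(\mathbf z_n(0))\big),\qquad\boldsymbol\nu_n=\frac1\tau\sum_{t<\tau}\big(\mathbf g_n(t)-\nabla F_n(\mathbf z_n(t))\big).$$

Given $\mathbf S_n$, the vector $\boldsymbol\nu_n$ is an average of martingale differences. It has mean zero and second moment at most $\sigma^2/\tau$. Also $\mathbb E\|\mathbf z_n(t)-\mathbf z_n(0)\|^2\le\gamma^2t^2G^2$, so Minkowski's inequality gives

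$$(\mathbb E\|\mathbf e_n\|^2)^{1/2}\le D:=L\gamma G(\tau-1)/2.$$

Inequality (10) uses only $\mathbb E\mathbf S^2=\mathbf I$, so it applies to $\mathbf S_n$. With Lemma 2 we obtain

$$\|\mathbb E\mathbf U_n-\nabla F_n(\mathbf x)\|\le b_n+D,\qquad\operatorname{Var}\mathbf U_n\le3\kappa_n\big(25L^2Q_n+D^2+\sigma^2/\tau\big). \tag{13}$$

Smoothness and $L\eta\le1$ give

$$\begin{aligned}\mathbb EF(\mathbf x^+)&\le F(\mathbf x)-\eta\langle\nabla F(\mathbf x),\mathbb E\bar{\mathbf U}\rangle+\frac{L\eta^2}2\big(\|\mathbb E\bar{\mathbf U}\|^2+\operatorname{Var}\bar{\mathbf U}\big)\\&\le F(\mathbf x)-\frac\eta2\|\nabla F(\mathbf x)\|^2+\frac\eta2\|\mathbb E\bar{\mathbf U}-\nabla F(\mathbf x)\|^2+\frac{L\eta^2}{2N^2}\sum_n\operatorname{Var}\mathbf U_n.\end{aligned}$$

By (13), the squared bias is at most $2(\frac1N\sum_nb_n)^2+2D^2$. Insert the variance bound and $D\le L\gamma G\tau/2$. Taking full expectations, summing over $k$ and dividing by $K\eta/2$ proves the theorem. ∎

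*Corollary 1.* Each coordinate belongs to at most two neurons, and $m-s+2h\le3\alpha m$. Hence $\|\mathbf x\|\le\delta$ implies $Q\le\min\{6\alpha,2\}\delta^2$.

The default $h$ either equals $m-s$ or is at least $s/3$. In both cases $h\ge\alpha s/3$ and $1+\lceil(m-s)/h\rceil\le3m/s$. Therefore $\kappa\le36/(1-\alpha)^2$ and

$$b\le\min\big\{5\sqrt6\,L\delta\sqrt\alpha,\ 126\cdot3^{1/3}\rho\delta^2(\alpha^2/s)^{1/3}\big\}.$$

Averaging over the workers gives $\frac1N\sum_nb_n\le B$. Substitute these bounds and $\gamma\tau L=\sqrt{N/K}$ into Theorem 1. ∎

## Appendix D: Proof of Theorem 2

Suppose that the current point satisfies $F(\mathbf x)\le F(\mathbf x^0)$. By (7), $\|\mathbf x\|\le\delta$. Apply (13) with $\tau=1$, so that $D=0$, together with the bounds in the proof of Corollary 1. This gives

$$\|\mathbb E\mathbf g-\nabla F(\mathbf x)\|\le B,\qquad\operatorname{Var}\mathbf g\le\frac{3\bar\kappa(\sigma^2+50L^2\delta^2)}{NM}\le\frac{\varepsilon^2\zeta}T.$$

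By Chebyshev's inequality, $\|\mathbf g-\nabla F(\mathbf x)\|\le B+\varepsilon$ except with probability at most $\zeta/T$. On this event, stopping implies $\|\nabla F(\mathbf x)\|\le5(B+\varepsilon)$. Continuing implies

$$F(\mathbf x-\mathbf g/L)\le F(\mathbf x)-\frac{\|\mathbf g\|^2}{2L}+\frac{(B+\varepsilon)\|\mathbf g\|}L<F(\mathbf x)-\frac{4(B+\varepsilon)^2}L.$$

The next point thus again satisfies $F\le F(\mathbf x^0)$, and $T$ such steps would decrease $F$ by more than $\Delta$. A union bound over the first $T$ tests finishes the proof. ∎

## Appendix E: Proof of Theorem 3

Write $\mathbf x=(\mathbf u,\mathbf v)$, where $\mathbf u\in\mathbb R^m$ collects one private coordinate from each first-layer neuron. In a sub-model of width $s$, the vector $\mathbf u$ has at most $s$ nonzero entries. Let $R=m^{-1/2}$, $\mathbf u^0=(R,\dots,R)$ and $\mathbf x^0=(\mathbf u^0,0)$. We rescale at the end.

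Put $a=3$ in case (a) and $a=2$ in case (b). A bound on a derivative of order $a$ means a Lipschitz bound on the derivative of order $a-1$. All implied constants are absolute.

*Step 1: a function that detects pruning.* We construct $W(\mathbf u)=\sum_j\psi(u_j)$, with $\psi\ge0$ even and $\psi(R)=0$. We also choose radii $r_n\le1/4$ that are positive exactly when $\alpha_n>0$. For every such $n$, they will satisfy two properties:

- (P1) If $\mathbf u$ has at most $s_n$ nonzero entries and $\|\mathbf u\|\ge3/4$, then $W(\mathbf u)>r_n^a$.
- (P2) If $r\ge r_n/2$, then on $\{W\le r^a\}$ the derivative of $W$ of order $i$ is $O(r^{a-i})$, for $1\le i\le a$.

In case (a), take $r_n=\frac14(\alpha_n/\sqrt{s_n})^{1/3}$ and

$$\psi(t)=|t|^3-\tfrac32Rt^2+\tfrac12R^3=(|t|-R)^2(|t|+R/2).$$

If $\mathbf u$ has at most $s$ nonzero entries, then $\sum_j|u_j|^3\ge\|\mathbf u\|^3/\sqrt s$. Consequently,

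$$W(\mathbf u)\ge\|\mathbf u\|^3(s^{-1/2}-m^{-1/2})+m\,\psi(\|\mathbf u\|/\sqrt m)\ge\frac{\alpha\|\mathbf u\|^3}{2\sqrt s},$$

which gives (P1).

For (P2), $\alpha_n\ge1/m$ implies $r_n\ge R/4$, so $R\le8r$. Since $\psi(t)\ge(|t|-R)^3$ for $|t|\ge R$, we have $\|\mathbf u\|_\infty\le R+r\le9r$ on $\{W\le r^3\}$. From $\psi'(t)^2\le9|t|\psi(t)$ and $\psi''(t)=6|t|-3R$ we get $\|\nabla W\|\le9r^2$ and $\|\nabla^2W\|\le78r$ there. Finally, $\nabla^2W$ is 6-Lipschitz.

In case (b), take $r_n=\sqrt{\alpha_n}/4$. Let $\psi(t)=R^2/2-t^2$ for $|t|\le R/2$, and $\psi(t)=(|t|-R)^2$ otherwise. A vector with at most $s$ nonzero entries has $W\ge(m-s)R^2/2=\alpha/2$, which gives (P1). Also $\psi'^2\le4\psi$ and $\psi'$ is 2-Lipschitz, which gives (P2).

*Step 2: the two problems.* Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Define

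$$X_r(\mathbf x)=\chi\Big(\frac{W(\mathbf u)}{r^a}\Big)\,\chi\Big(\frac{\|\mathbf u\|-1}r\Big)\,\chi\Big(\frac{\|\mathbf v\|}r\Big).$$

Let $\lambda=\frac1N\sum_nr_n^{a-1}$, which equals $\beta/16$ in case (a) and $\beta_0/4$ in case (b). Put $\mathcal H=\{n:r_n^{a-1}\ge\lambda/2\}$ and $r_*=\min_{n\in\mathcal H}r_n$. Then

$$\frac1N\sum_{n\in\mathcal H}r_n^{a-1}\ge\frac\lambda2,\qquad r_*^a\ge(\lambda/2)^{a/(a-1)}. \tag{14}$$

Let $P_n=r_n^{a-1}(\|\mathbf u\|-1)X_{r_n}$ for $n\in\mathcal H$, and $P_n=0$ otherwise. Set

$$F_n^\pm=c_0\big(-r_*^aX_{r_*/2}\pm P_n\big).$$

For $r_*/2\le r\le1/4$, the support of $X_r$ has $\|\mathbf u\|\ge3/4$, and the last factor of $X_r$ is constant near $\mathbf v=0$. By (P2) and the chain rule, the derivative of $X_r$ of order $i\le a$ is $O(r^{-i})$. Since $|\|\mathbf u\|-1|\le r_n$ on the support of $P_n$, a small absolute constant $c_0$ makes all derivatives of $F_n^\pm$ of orders $1,\dots,a$ at most one.

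Each $F_n^\pm$ is even in every coordinate, so Assumption 2(1) holds. The averages $F^\pm$ vanish outside the ball of radius 2, while $F^\pm(\mathbf x^0)=-c_0r_*^a<0$. Thus (7) holds with radius 2.

*Step 3: no output suits both problems.* By (P1) and $r_n\le1/4$, the function $P_n$ vanishes near every sub-model of width $s_n$. The output of a sub-model algorithm therefore has the same law on the two problems.

Suppose that $F^\pm(\mathbf x)<F^\pm(\mathbf x^0)+c_0r_*^a=0$ for both signs. Averaging the two inequalities gives $X_{r_*/2}(\mathbf x)>0$. Then $X_{r_n}=1$ near $\mathbf x$ for every $n\in\mathcal H$, so $\nabla P_n(\mathbf x)=r_n^{a-1}(\mathbf u/\|\mathbf u\|,0)$. By (14),

$$\|\nabla F^+(\mathbf x)-\nabla F^-(\mathbf x)\|\ge c_0\lambda.$$

Hence, for every $\mathbf x$, at least one of the two problems has gradient norm at least $c_0\lambda/2$ or loss increase at least $c_0(\lambda/2)^{a/(a-1)}$. For one of the two, this event has probability at least $1/2$.

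Finally, replace each function by $\Lambda(\delta/2)^aF_n^\pm(2\mathbf x/\delta)$ and the starting point by $\delta\mathbf x^0/2$. Here $\Lambda=\rho$ in case (a) and $\Lambda=L$ in case (b). The derivative of order $i$ is then at most $\Lambda(\delta/2)^{a-i}$, so all hypotheses hold and the stated bounds follow. ∎
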